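# A linear-time randomized algorithm for the approximation of dense matrices at ranks up to $n^{1/12}$

Claude

*Autonomous unpublished manuscript*

## Abstract

We describe a randomized algorithm whose input is a complex $m\times n$ matrix $A$ with $m\ge n\ge2$, a positive integer $k\le n^{1/12}$, and a tolerance $\varepsilon\in[n^{-1/2},1]$. With probability at least $1-n^{-1/10}$, it returns a matrix of rank at most $k$ whose distance from $A$ in the spectral norm is at most $1+\varepsilon$ times the least possible. It takes $O(mn\,\varepsilon^{-1/2}\log(2/\varepsilon))$ operations, in exact arithmetic with table look-ups, and the constant does not depend on $k$. For fixed $\varepsilon$, this is proportional to the cost of reading $A$.

In this range of ranks, the result removes both the factor $\log k$ from the cost and the factor $\sqrt m$ from the error of the algorithm of Woolfe, Liberty, Rokhlin, and Tygert. The main tool multiplies a preprocessed matrix of small integers by $n^{1/12}$ vectors in a total of $O(mn/\log n)$ operations. The constants are very large, and the result is of theoretical interest only.

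*Keywords:* Randomized algorithm; Low rank; Spectral norm; Linear time; Rectangular matrix multiplication

## 1. Introduction

Low-rank approximations serve to compress a matrix and to expose its dominant singular vectors. Let $A$ be a complex $m\times n$ matrix with $m\ge n$, and let $1\le k<n$. No matrix of rank $k$ is closer to $A$ in the spectral norm than $\sigma_{k+1}$, the $(k+1)$st greatest singular value of $A$. We consider two formats.

An *approximate singular value decomposition* (SVD) is a product $U\Sigma V^*$, where $U$ and $V$ have $k$ orthonormal columns and $\Sigma$ is diagonal and nonnegative. An *interpolative decomposition* is a product $BP$, where $B$ consists of $k$ columns of $A$, and $P$ contains the $k\times k$ identity and has entries of modulus at most 2.

Woolfe, Liberty, Rokhlin, and Tygert [21] compute an approximate SVD with error $O(\sqrt m)\,\sigma_{k+1}$ in

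$$O(mn\log l+l^2m)\tag{1}$$

operations, where their proof takes $l$ of order $k^2$. Their interpolative decomposition has error $O(\sqrt{kmn})\,\sigma_{k+1}$. We show that, for $k\le n^{1/12}$ and $n^{-1/2}\le\varepsilon\le1$, one can obtain

$$\|A-U\Sigma V^*\|\le(1+\varepsilon)\,\sigma_{k+1}\tag{2}$$

with probability at least $1-n^{-1/10}$ in

$$O\big(mn\,\varepsilon^{-1/2}\log(2/\varepsilon)\big)\tag{3}$$

operations. The same cost yields an interpolative decomposition with error $O(\sqrt{kn})\,\sigma_{k+1}$. For fixed $\varepsilon$ and arbitrary $k$, we obtain (2) in $O(mn+mk^{14})$ operations. Woodruff [20] asked whether spectral-norm approximation admits a running time of the kind known for the Frobenius norm, namely the input size plus $m\,\mathrm{poly}(k/\varepsilon)$. Our bound answers this for dense matrices and fixed $\varepsilon$.

Work since [21] has followed two lines. The first improves the random sketch [5, 7, 11, 12, 22]. It gives nearly optimal Frobenius-norm error in linear time [7], but its spectral-norm bounds at rank $O(k)$ retain a factor such as $\sqrt{n/k}$. Chenakkod and Dereziński [6] reduce this factor to $\sqrt{k+1}$ for $n\times n$ matrices and $k=O(\sqrt n)$, with output rank $O(k)$ and cost $n^2\,\mathrm{polylog}\,n$.

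The second line is iterative. Block Krylov iteration attains (2) with $O(\varepsilon^{-1/2}\log n)$ products by blocks of $k$ vectors [16]. Fast rectangular matrix multiplication accelerates these products [14]. In particular, Coppersmith's algorithm [8, 19] gives a total cost of $mn\,\mathrm{polylog}\,n$ for fixed $\varepsilon$ and $k\le n^{0.172}$; see [23] for a recent improvement of its multiplication count. Even at $O(mn)$ operations per product, however, the iteration costs $mn\log n$. To reach (3) by iteration, each product must cost less than reading the matrix.

We proceed as follows. We subtract from $A$ a Frobenius-norm approximation and round the remainder randomly to small multiples of a step size, as in [1]. A matrix of small integers can be applied to one vector in $O(mn/\log n)$ operations by table look-ups [3, 15]. Theorem 4.8 extends this bound from one vector to $n^{1/12}$ vectors. It also performs the subtraction and the preprocessing in linear time.

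The algebraic starting point is Schönhage's identity [17], in the form used by Alman and Vassilevska Williams [2]. We also take from [2] the division of its scalar products into a few that belong to each entry and a few that are shared. We iterate this division until one product per entry remains. The number of iterations is unbounded, and the main difficulty is to add up all the shared contributions at a constant cost per entry. Sections 4.1 and 4.2 do this. The recursion on sparse graphs used there is in the spirit of linear-time encodable codes [18].

Unlike the method of [21], ours needs $O(mn)$ storage and is not practical. We make no claim about rounding errors and report no experiments.

Section 2 fixes notation and the model of computation. Section 3 collects known tools. Section 4 constructs the fast products. Section 5 describes the algorithm, its accuracy, and its cost. Section 6 concludes.

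## 2. Notation

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $A^*$, $A^{T}$, $A^+$ for the adjoint, transpose, and pseudoinverse. We put $[r]=\{1,\dots,r\}$ and $x\cdot y=\sum_i x_iy_i$, without conjugation. Logarithms have base 2. Implied constants are absolute unless $\varepsilon$ is said to be fixed.

An *operation* is one of the following:

- an exact arithmetic operation, square root, or comparison of real numbers;
- a draw of a uniform or Gaussian random variable;
- a standard operation or memory access with integers of $O(\log(mn))$ bits.

We use no floor function on real numbers. As in [21], an SVD of an $r\times s$ matrix with $r\ge s$ is charged $O(rs^2)$ operations.

An *array* is a function on a product of finite sets, called its *axes*. A matrix is applied *along* an axis by fixing the other indices in all possible ways. A *circuit* is a sequence of steps, each forming a fixed linear combination of at most two inputs or earlier values. Its *size* counts its inputs, steps, and outputs.

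Let $\Gamma=\{0\}\cup[3]^2$, an alphabet of ten letters. The *weight* $\mathrm{wt}(\pi)$ of a word $\pi\in\Gamma^t$ is its number of zeros. We write $\pi\preceq\omega$ if $\pi$ agrees with $\omega$ wherever $\omega$ is nonzero. The invertible $\Gamma\times\Gamma$ matrix $K$ is defined by $(Kf)(0)=\sum_\gamma f(\gamma)$ and $(Kf)(\gamma)=f(\gamma)$ for $\gamma\ne0$. Thus

$$(K^{\otimes t}f)(\omega)=\sum_{\pi\preceq\omega}f(\pi).\tag{4}$$

## 3. Preliminaries

The results of this section are known or are routine variants of known results. We prove those for which we need a particular form.

### 3.1. General facts

Hoeffding's inequalities [13] give the following two bounds for $\delta>0$.

**(H1)** The fraction of words in $\Gamma^u$ of weight at most $(\frac1{10}-\delta)u$ is at most $e^{-2\delta^2u}$. The same holds for weight at least $(\frac1{10}+\delta)u$.

**(H2)** If a word of length $t$ has weight at most $\theta t$, then a uniformly random set of $u$ of its positions contains more than $(\theta+\delta)u$ zeros with probability at most $e^{-2\delta^2u}$.

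The $t$th tensor power of a matrix with at most ten rows and columns can be applied one position at a time in $O(t\,10^t)$ steps. We call this *direct evaluation*. Running a circuit backwards applies the transposed matrix, with a circuit of the same size up to a constant factor [4, Chapter 13].

The next lemma is the strong rank-revealing factorization of [10], as stated in [21, Observation 3.3].

**Lemma 3.1.** *Let $V$ be an $n\times k$ matrix of rank $k<n$. In $O(k^2n\log n)$ operations one can find a matrix $E$ made of $k$ columns of the $n\times n$ identity, and a $k\times n$ matrix $P$, such that $V^*=V^*EP$, $PE=I$, $|P_{ij}|\le2$, and $\|P\|\le\sqrt{4k(n-k)+1}$.*

### 3.2. Facts from randomized linear algebra

The sparse sketch of [7] supplies a first approximation.

**Lemma 3.2.** *Let $\beta\ge1$. In $O(mn+m\beta^4k^6)$ operations one can compute an $m\times k$ matrix $X$ and an $n\times k$ matrix $Y$ such that $\|A-XY^T\|_F\le5\sqrt n\,\sigma_{k+1}$ with probability at least $1-2/\beta$.*

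**Proof.** Let $S$ have $s$ rows and one entry $\pm1$ per column, with independent uniform positions and signs. The difference $x^*S^*Sy-x^*y$ is a sum of uncorrelated terms indexed by pairs of columns. Each pair shares a row with probability $1/s$, so the second moment is at most $2\|x\|^2\|y\|^2/s$.

Let $U$ have $r$ orthonormal columns, let $R=(I-UU^*)M$ for a fixed matrix $M$, and let $s\ge16\beta r^2$. By Markov's inequality, with probability at least $1-1/\beta$,

$$\|U^*S^*SU-I\|_F\le\tfrac12,\qquad \|U^*S^*SR\|_F\le\tfrac12\|R\|_F.$$

Then $\|(SU)^+SR\|_F\le\|R\|_F$, and hence

$$\|M-U(SU)^+SM\|_F\le\sqrt2\,\|R\|_F.\tag{5}$$

Let $A_k$ be the truncated SVD of $A$, and put $d=\|A-A_k\|_F\le\sqrt n\,\sigma_{k+1}$. Take $S_1$ with $\lceil16\beta k^2\rceil$ rows, and an orthonormal basis $Q$, with $r$ columns, of the range of $(S_1A)^*$. Applying (5) to the leading $k$ left singular vectors gives $\|A-AQQ^*\|_F\le\sqrt2d$.

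Take an independent $S_2$ with $\lceil16\beta r^2\rceil$ rows, and put $C^*=Q(S_2Q)^+S_2A^*$, kept in factored form. By (5), $\|A-C\|_F\le2d$. Let $XY^T$ be the best rank-$k$ approximation to $C$. Then $\|C-XY^T\|_F\le\|C-A_k\|_F\le3d$, which gives the error bound. Since $r=O(\beta k^2)$, the cost is $O(mn+m\beta r^3)=O(mn+m\beta^4k^6)$. □

*Random rounding* replaces a real number by one of its two neighboring integers, preserving its mean. Its effect on a matrix is small, as observed in [1].

**Lemma 3.3.** *Rounding the entries of a real $m\times n$ matrix independently, where $m\ge n$, changes it by at most $4\sqrt m$ in the spectral norm with probability at least $1-e^{-3m}$.*

**Proof.** Let $E$ be the change. For real unit vectors $x,y$, Hoeffding's inequality gives $\mathbf P\{x^TEy\ge2\sqrt m\}\le e^{-8m}$. The two unit spheres have $\frac14$-nets of sizes at most $9^m$ and $9^n$, and $\|E\|$ is at most twice the maximum of $x^TEy$ over these nets. Take a union bound. □

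The next lemma is a complex version of the theorem of [16]. Its last step is due to Gu [9].

**Lemma 3.4.** *Let $M$ be $m\times n$ with $m\ge n>k$, and let $0<\eta\le1$ and $\beta\ge1$. For some $q=O(\eta^{-1/2}\log(\beta n/\eta))$, one can compute an approximate SVD satisfying*

$$\|M-U\Sigma V^*\|\le(1+\eta)\sigma_{k+1}(M)$$

*with probability at least $1-1/\beta$. This takes $3q+1$ products of $M$ or $M^*$ by matrices with at most $k$ columns, and $O(mq^2k^2)$ further operations.*

**Proof.** Put $H=M^*M$, and let $G$ be an $n\times k$ standard complex Gaussian matrix. Compute an orthonormal basis $Q$ of the span $\mathcal K$ of the columns of $G,HG,\dots,H^qG$. Compute the rank-$k$ truncated SVD $U\Sigma V_0^*$ of $MQ$, and put $V=QV_0$. Then $U\Sigma V^*=MVV^*$, and the cost is as stated.

Let $H$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ and orthonormal eigenvectors $w_i$, and put $\lambda=\lambda_{k+1}$. In this basis, split $G$ into its first $k$ rows $G_1$ and the remainder $G_2$. Almost surely $G_1$ is invertible. If $\lambda=0$, then $\mathcal K$ contains the range of $H$, and the error is zero. Assume now that $\lambda>0$.

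Each row of $G_1^{-1}$ has norm distributed as $1/|z|$ with $z$ standard complex Gaussian, and $\mathbf P\{|z|^2\le x\}\le x$. Hence, with probability at least $1-1/\beta$,

$$\|G_1^{-1}\|_F^2\le2\beta k^2,\qquad\|G_2\|_F^2\le2\beta nk.$$

Let $p(x)=(x/\lambda)\,C_{q-1}(x/\lambda)$, where $C_{q-1}$ is the Chebyshev polynomial. Then $|p|\le1$ on $[0,\lambda]$. Also $p(x)\ge\gamma x/\lambda$ for $x\ge(1+\eta)\lambda$, where $\gamma=\frac12(1+\sqrt{2\eta})^{q-1}$. Choose $q$ so that $\gamma^2\ge4\beta^2nk^3/\eta$.

Let $s\le k$ be the number of eigenvalues exceeding $(1+\eta)\lambda$. For $i\le s$, the vector $y_i=p(H)GG_1^{-1}e_i/p(\lambda_i)$ belongs to $\mathcal K$, and

$$\|y_i-w_i\|\le\frac{\lambda}{\gamma\lambda_i}\|G_2G_1^{-1}e_i\|.$$

The orthogonal projector $P$ onto the span of these vectors therefore satisfies

$$\operatorname{tr}(PH)\ge\sum_{i\le s}\lambda_i\big(1-\|y_i-w_i\|^2\big)\ge\sum_{i\le s}\lambda_i-\eta\lambda.$$

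The first $s$ columns $V_s$ of $V$ maximize this trace among subspaces of $\mathcal K$ of dimension at most $s$. Thus $R=M(I-V_sV_s^*)$ has $\|R\|_F^2\le\sum_{i>s}\lambda_i+\eta\lambda$. Since $M-R$ has rank at most $s$, we have $\sigma_i(R)^2\ge\lambda_{i+s}$. Subtracting these inequalities for $i\ge2$ gives

$$\|R\|^2\le\lambda_{s+1}+\eta\lambda\le(1+\eta)^2\lambda.$$

Finally, $\|M(I-VV^*)\|\le\|R\|$. □

### 3.3. Multiplication by table look-ups

For an integer matrix or array $Z$, let $\Lambda(Z)$ be the sum of $\log(2+|z|)$ over its entries. The following lemma is a variable-length form of the method of [3, 15].

**Lemma 3.5.** *Let $\tau$ be a positive integer. After a one-time cost of $O(\tau2^\tau)$, any $r\times s$ matrix $Z$ of $O(\log(mn))$-bit integers can be preprocessed in $O(\Lambda(Z))$ operations so that each product by a complex vector costs $O(\Lambda(Z)/\tau+r+s2^\tau)$. Here $\tau=O(\log n)$.*

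**Proof.** Use a prefix code in which $z$ has length $O(\log(2+|z|))$, such as the Elias gamma code after interleaving signs. The code of $z$ can be found by doubling and bisection at a cost proportional to its length.

Cut each row greedily into consecutive pieces of total code length at most $\tau$. An entry with a longer code is a piece by itself. Two adjacent pieces have total length greater than $\tau$, so there are $O(\Lambda(Z)/\tau+r)$ pieces. Record each short piece by its first column and its bit string.

Given $x$, tabulate $\sum_iz_ix_{j+i-1}$ for every starting column $j$ and every sequence $(z_i)$ of code length at most $\tau$ that fits in the row. There are $O(s2^\tau)$ values. Each follows in $O(1)$ operations from the value for the sequence without its last term; these predecessors are listed once in advance. Every piece now costs one look-up or one multiplication, and one addition. □

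### 3.4. Schönhage's identity

Let $\mathcal F=[3]\sqcup[2]^2$. We call the letters in $[3]$ *outer* and the other four *inner*. For $Q\subseteq[t]$, let $(Q;a,r)\in\mathcal F^t$ be the word with the inner letters $r$ on $Q$ and the outer letters $a$ elsewhere. The next lemma comes from [17, 8, 2].

**Lemma 3.6.** *There are $\Gamma\times\mathcal F$ matrices $\varphi,\psi$ with the following property. Let $x,y$ be arrays on $\mathcal F^t$ supported on words with exactly $w$ inner letters. Let $\omega\in\Gamma^t$ have zero set $Q$ of size $w$, and nonzero letters $(a_i,a_i')$. Then*

$$\sum_{\pi\preceq\omega}(\varphi^{\otimes t}x)(\pi)\,(\psi^{\otimes t}y)(\pi)=\sum_{r\in([2]^2)^w}x(Q;a,r)\,y(Q;a',r).\tag{6}$$

**Proof.** For $x,y\in\mathbb C^{\mathcal F}$, put

$$\hat x=\begin{pmatrix}x_{11}&x_{12}&0\\x_{21}&x_{22}&0\\-x_{11}-x_{21}&-x_{12}-x_{22}&0\end{pmatrix},\qquad
\hat y=\begin{pmatrix}y_{11}&y_{12}&-y_{11}-y_{12}\\y_{21}&y_{22}&-y_{21}-y_{22}\\0&0&0\end{pmatrix}.$$

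Define

$$(\varphi x)_{(i,j)}=x_i+\hat x_{ij},\quad(\varphi x)_0=-\sum_{i\le3}x_i,\quad(\psi y)_{(i,j)}=y_j+\hat y_{ij},\quad(\psi y)_0=\sum_{j\le3}y_j.$$

The columns of $\hat x$ and the rows of $\hat y$ sum to zero. Hence

$$\sum_{\gamma\in\Gamma}(\varphi x)_\gamma(\psi y)_\gamma=\sum_{i,j\le2}x_{ij}y_{ij}.$$

Now expand the left side of (6) over pairs of words. By the last identity, a pair contributes only if its two words carry the same inner letter at each position of $Q$. This accounts for all $w$ inner letters of both words. Their other letters are therefore outer, and the definitions force them to be $a$ and $a'$. □

## 4. Mathematical apparatus

The purpose of this section is Theorem 4.8. We first construct two sparse graphs and use them to evaluate many arrays together. We then reduce matrix products to such evaluations.

### 4.1. Two combinatorial lemmas

The first lemma erases prescribed entries from many arrays by subtracting differences of a smaller number of arrays.

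**Lemma 4.1.** *Let $\Delta\ge2$ be an integer. In a probability space of labels, let $B_1,\dots,B_N$ be sets of probability at most $1/(8\Delta)$. There is a directed multigraph with $N$ vertices and $\Delta N$ labelled edges in which, for each $i$, the edges with labels in $B_i$ form a forest.*

*Suppose further that each edge $e$ carries an array $f_e$ on a set $\mathcal X$, and each $\xi\in\mathcal X$ is assigned one of the sets $B_i$, denoted $B(\xi)$. A circuit of size $O(\Delta N|\mathcal X|)$ computes arrays $h_v,f'_e$ on $\mathcal X$ such that*

$$f_e=h_{\mathrm{head}(e)}-h_{\mathrm{tail}(e)}+f'_e,\tag{7}$$

*and $f'_e(\xi)=0$ whenever the label of $e$ belongs to $B(\xi)$.*

**Proof.** Draw $2\Delta N$ edges with independent uniform endpoints and independent labels. Cycles are understood without regard to direction, and include loops and parallel pairs. For fixed $i$, the expected number of cycles of length $r$ with all labels in $B_i$ is at most

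$$(2\Delta N)^r\,2^r\,N^{-r}\,(8\Delta)^{-r}=2^{-r}.$$

For each $i$, delete the edges with labels in $B_i$ that lie outside a spanning forest of those edges. Each such edge has its own fundamental cycle, so the expected total number of deletions is at most $N$. With probability at least $1/2$, at least $\Delta N$ edges remain. Keep $\Delta N$ of them.

For each $\xi$, consider the forest belonging to $B(\xi)$. Put $h_v(\xi)=0$ at one vertex of each component. Propagate along the forest so that $h_{\mathrm{head}(e)}(\xi)-h_{\mathrm{tail}(e)}(\xi)=f_e(\xi)$ on its edges. Define $f'_e$ by (7). □

For a function $z$ on the vertices of a hypergraph, write $z(e)=\sum_{v\in e}z(v)$. The second lemma provides many such functions whose supports on the edges meet only in one given edge.

**Lemma 4.2.** *For every $g\ge1$ there is a 3-uniform hypergraph $(\mathcal V,\mathcal E)$ with*

$$g|\mathcal V|\le|\mathcal E|\le2^{O(\log^2(2g))},$$

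*and there are functions $z_{e,\ell}:\mathcal V\to\{0,\pm1\}$, for $e\in\mathcal E$ and $\ell\in[g]$, such that*

1. *$z_{e,\ell}(e)=1$, and*
2. *for each $e'\ne e$, at most one $\ell$ has $z_{e,\ell}(e')\ne0$.*

*They can be constructed in time polynomial in $|\mathcal E|$.*

**Proof.** Put $h=\lfloor\log g\rfloor+1$, and start with $8(12g)^{2h}$ isolated vertices. For as long as possible, add an edge consisting of three vertices of degree less than $6g$ whose pairwise distances in the bipartite incidence graph exceed $4h$. The incidence graph then has no cycle of length at most $4h+2$.

A ball of radius $4h$ about a vertex contains at most $2(12g)^{2h}$ vertices. When the process stops, two such balls cover all vertices of degree less than $6g$. At least half of the vertices thus have degree $6g$, and $g|\mathcal V|\le|\mathcal E|\le2g|\mathcal V|$.

Fix $e$. The ball of radius $2h$ about $e$ in the incidence graph is a tree, which we root at $e$. Order the child vertices of each edge. Assign distinct words $(i_1,\dots,i_h)\in[2]^h$ to the indices $\ell\in[g]$.

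For a given word, let $U_1$ consist of the $i_1$th vertex of $e$. Let $U_{j+1}$ consist of the $i_{j+1}$th child of every edge that is a child of a vertex in $U_j$. Put $z_{e,\ell}=(-1)^{j-1}$ on $U_j$ for $j\le h$, and zero elsewhere.

The sum on $e$ is 1. On a child edge of $U_j$ with $j<h$, two values cancel. The only other edges with nonzero sum are the children of $U_h$. The path from the root to such an edge determines the word, which proves property 2. □

### 4.2. Evaluating many arrays together

For arrays supported on words of low weight, the factor $t$ in the cost of direct evaluation can be removed on average.

**Lemma 4.3.** *A circuit of size $O((r+3^u)10^u)$ applies $K^{\otimes u}$ to $r$ arrays on $\Gamma^u$ that are supported on words of weight at most $0.0999u$.*

**Proof.** We may assume that $u$ is large. Fix constants $0.0999<\theta_1<\theta_2<0.1$. Call a word of length $a$ *light* if its weight is at most $\theta_2a$. By (H1) and (H2), there is a constant $a$ with two properties:

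- at most a quarter of the words of length $a$ are light;
- a word of length $t\ge a$ and weight at most $\theta_1t$ has a light restriction to a random set of $a$ positions with probability at least $31/32$.

We maintain a collection of arrays awaiting evaluation, all supported on weights at most $0.0999u$. Their word lengths $t$ will be at least $u-a\lceil\log u\rceil$, so these weights are at most $\theta_1t$. The *volume* of the collection is the sum of $10^t$ over its arrays.

In one round, divide the arrays of each length $t$ into batches of $4\cdot2^t$, and evaluate any leftovers directly. Apply Lemma 4.1 to each batch with $\Delta=4$ and $N=2^t$. The labels are the $a$-subsets of $[t]$, and $B(\xi)$ consists of those on which $\xi$ is not light. This set depends only on the zero set of $\xi$, so there are at most $N$ such sets.

By (7), it suffices to evaluate the $h_v$ and the $f'_e$. The former have a quarter of the volume of the batch. If $e$ has label $Q$, fix the letters on $Q$ in all possible ways. Only light choices give nonzero slices of $f'_e$. These slices have word length $t-a$, satisfy the same weight bound, and have at most a quarter of the volume. Once they are evaluated, applying $K^{\otimes a}$ on $Q$ and using (7) costs $O(10^t)$ per edge.

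Apart from the leftovers, a round therefore costs a constant times the volume and at least halves the volume. After $\lceil\log u\rceil$ rounds, direct evaluation of what remains costs $O(r10^u)$. All the leftovers cost $u^{O(1)}2^u10^u=O(3^u10^u)$. □

Let $W$ be an $s\times s'$ matrix. An array is *given in compressed form along an axis* of length $s$ if we have an array from which it results by applying $W$ along that axis. Adding $g$ arrays that are compressed along different axes would ordinarily take $g$ expansions. The next lemma needs only two expansions per sum, on average.

**Lemma 4.4.** *Let $\mathcal E$ be as in Lemma 4.2, and suppose that $g(|\mathcal E|+1)s'\le s$. Consider arrays with $N$ entries that have an axis of length $s$ for each pair in $[g]\times(\mathcal E\cup\{*\})$, and possibly further axes. Suppose that expanding a compressed form has a circuit of size $O(N)$.*

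*For $e\in\mathcal E$ and $\ell\in[g]$, let $F_{e,\ell}$ be given in compressed form along each of the axes $(\ell,e')$, $e'\in\mathcal E\cup\{*\}$. A circuit of size $O(|\mathcal E|N)$ computes all the sums $\sum_\ell F_{e,\ell}$.*

**Proof.** The inputs have at most $|\mathcal E|N$ entries. For each $e$, define a permutation of the axes as follows: whenever $e'\ne e$ and $z_{e,\ell}(e')\ne0$, exchange $(\ell,e')$ with $(1,e')$. By property 2 of Lemma 4.2, these exchanges involve disjoint sets of axes. Let $G_{e,\ell}$ be $F_{e,\ell}$ with its axes so permuted. The permutation is the same for all $\ell$. Put

$$H_v=\sum_{\ell}\sum_e z_{e,\ell}(v)G_{e,\ell},\qquad J_{e'}=\sum_{e\ne e'}\sum_\ell z_{e,\ell}(e')G_{e,\ell}.$$

Property 1 gives

$$\sum_\ell G_{e',\ell}=\sum_{v\in e'}H_v-J_{e'}.\tag{8}$$

The sum $J_{e'}$ has fewer than $|\mathcal E|$ nonzero terms, each given in compressed form along the same axis $(1,e')$. Add the compressed forms and expand once. This costs $O(|\mathcal E|Ns'/s+N)=O(N)$.

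For fixed $\ell$, all terms of the inner sum in $H_v$ are given in compressed form along $(\ell,*)$, since this axis is never moved. Thus $H_v$ costs $O(gN)$, and there are at most $|\mathcal E|/g$ vertices. Finally, form (8) and undo the permutations, at a cost of $O(N)$ per edge. □

We now combine these lemmas. Put

$$\chi(x)=2^{(\log\log x)^3}.$$

**Lemma 4.5.** *Let $T_0$ be a sufficiently large integer. Suppose that $g\le\log T_0$, that $t_1,\dots,t_g\ge\chi(T_0)$, and that $T=\sum_\ell t_\ell\le T_0$. An instance consists of arrays $f_1,\dots,f_g$ on $\Gamma^{t_1}\times\dots\times\Gamma^{t_g}$. The array $f_\ell$ is specified where its $\ell$th word has weight at most $0.0998t_\ell$, and is zero elsewhere. The value of the instance is*

$$\sum_{\ell=1}^g\big(K^{\otimes t_\ell}\text{ applied to }f_\ell\text{ along axis }\ell\big).$$

*There is a circuit that computes the values of $T_02^T$ instances with size $O(10^T)$ per instance.*

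**Proof.** Take $\mathcal E$ from Lemma 4.2. Let $u=O(\log T_0)$ be the least integer with $\exp(-2\cdot10^{-8}u)\le T_0^{-4}$. Since $|\mathcal E|\le2^{O((\log\log T_0)^2)}$, we have

$$(|\mathcal E|+1)u\le\chi(T_0)\le T_0.$$

Call a word of length $u$ light if its weight is at most $0.0999u$.

A label consists of a choice, for every $\ell$, of $|\mathcal E|+1$ disjoint blocks of $u$ positions in the $\ell$th word, indexed by $\mathcal E\cup\{*\}$. Give the labels the uniform distribution. Let $\mathcal X$ index the specified entries of all the $f_\ell$. By (H1), $|\mathcal X|\le10^T$.

For an entry $\xi$ of $f_\ell$, let $B(\xi)$ contain the labels for which the $\ell$th word of $\xi$ is not light on one of its blocks. By (H2), this set has probability at most $(|\mathcal E|+1)T_0^{-4}\le1/(8T_0)$. There are at most $\sum_\ell2^{t_\ell}\le2^T$ such sets. Apply Lemma 4.1 with $N=2^T$ and $\Delta=T_0$, placing one instance on each edge.

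Evaluate the vertex instances directly. Each costs $O(T10^T)$, and there is one vertex for every $T_0$ edges.

In a residual edge instance, $f'_\ell$ is supported on words that are light on every block chosen for $\ell$ by the label of that edge. Regard the blocks as axes of length $s=10^u$, and the other positions as one further axis. Let $W$ consist of the columns of $K^{\otimes u}$ indexed by light words. By (H1), $s'/s\le T_0^{-4}$.

The $\ell$th summand has a compressed form along each of its blocks, obtained by applying $K$ at the other positions of the $\ell$th word. All these forms cost

$$O\big(g(|\mathcal E|+1)\,T\,10^T\,T_0^{-4}\big)=O(10^T)$$

per instance. An expansion applies $W$ to $10^{T-u}\ge3^u$ vectors, so it costs $O(10^T)$ by Lemma 4.3. Lemma 4.4 now evaluates the residual instances in batches of $|\mathcal E|$, the last batch being padded with zeros. Combine the results by (7). □

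### 4.3. Two splittings of a matrix product

A *splitting from $D$ to $D'$* consists of integers $b,D''$, a finite set $\Pi$, a zero-one matrix $L$ indexed by $[b]^2\times\Pi$, and two linear maps. The first sends a $b\times D$ matrix $X$ to vectors $X_\omega\in\mathbb C^{D'}$ for $\omega\in[b]^2$ and $X_\pi\in\mathbb C^{D''}$ for $\pi\in\Pi$. The second does likewise for $Y$. We require that

$$(XY^T)_\omega=X_\omega\cdot Y_\omega+\sum_{\pi\in\Pi}L_{\omega\pi}\,X_\pi\cdot Y_\pi\qquad(\omega\in[b]^2).\tag{9}$$

The *density* of the splitting is $\rho=|\Pi|/b^2$.

Put $D(t)=4^{\lceil0.0999t\rceil}$. Our first splitting, which we call *long*, adapts the division of products in [2] so that almost every word of $\Gamma^t$ carries an entry of the result.

**Lemma 4.6.** *There is a constant $c>0$ such that, for all large $t$, there is a splitting from $D(t)$ to $D'=D(\lceil t/20\rceil)$ with $D''=1$ and the following properties.*

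1. *$(1-e^{-ct})10^t\le b^2\le10^t$ and $\rho\le e^{-ct}$.*
2. *Its two linear maps have circuits of size $O(b^2(t^2+D'))$.*
3. *One can identify $[b]^2$ with a subset of $\Gamma^t$ so that $Lp$ is the restriction of $K^{\otimes t}Rp$ for every $p\in\mathbb C^\Pi$. Here $R$ takes values in the arrays supported on weights at most $0.0998t$, and has a circuit of size at most $e^{-ct}b^2$.*

**Proof.** Call an integer $w$ *admissible* if $0.0999t\le w\le0.1001t$. For a set $Q$ of admissible size, the words with zero set $Q$ form a square of side $3^{t-|Q|}$, with rows $a$ and columns $a'$ as in Lemma 3.6. By (H1), the total area $\alpha$ of these squares is $10^t$ up to an exponentially small fraction.

Let $b$ be the greatest multiple of the largest side such that $b^2\le\alpha$. The largest side is at most $3^t$, and $3<\sqrt{10}$, so $b$ satisfies property 1.

Place the squares in $[b]^2$ in order of decreasing size, each aligned to the grid given by its side. Each side divides $b$ and all earlier sides. The uncovered region is thus always a union of cells of the current grid, and $[b]^2$ is eventually filled exactly. Discard the unused squares. This identifies $[b]^2$ with a subset of $\Gamma^t$.

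For admissible $w$, pad the rows of $X$ and $Y$ with zeros to length $4^w$. For each square $Q$ in use with $|Q|=w$, let $x_w(Q;a,\cdot)$ be the row of $X$ corresponding to row $a$ of that square. Define $y_w(Q;a',\cdot)$ from $Y$ and the columns of the square. Set the other entries of $x_w,y_w$ to zero, and put

$$p_w(\pi)=(\varphi^{\otimes t}x_w)(\pi)\,(\psi^{\otimes t}y_w)(\pi).$$

By (6), $(XY^T)_\omega=\sum_{\pi\preceq\omega}p_w(\pi)$ when $\mathrm{wt}(\omega)=w$.

Let $\Pi$ consist of the pairs $(w,\pi)$ with $w$ admissible and $\mathrm{wt}(\pi)\le0.0996t$. Put $L_{\omega,(w,\pi)}=1$ exactly when $\mathrm{wt}(\omega)=w$ and $\pi\preceq\omega$. The bound on $\rho$ follows from (H1).

The other terms belonging to $\omega$ replace at most $0.0005t$ of its $w\le t/9$ zeros by nonzero letters. Their number is at most

$$\sum_{d\le0.0005t}\binom wd9^d\le1000^{0.0005t}\Big(1+\frac9{1000}\Big)^w\le e^{0.0045t}\le D(\lceil t/20\rceil).$$

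List their two factors in $X_\omega$ and $Y_\omega$. This proves (9). Direct evaluation for each $w$ proves property 2.

For property 3, let $p=(p_w)$ be arbitrary. Let $\lambda_w$ be the Lagrange polynomials for the admissible integers; their degree is at most $0.0002t$. Let $\mathcal N$ multiply an array by the weight of its argument. By (4), $Lp$ is the restriction of

$$\sum_w\lambda_w(\mathcal N)K^{\otimes t}p_w=K^{\otimes t}\sum_w\lambda_w(\mathcal N')p_w,\qquad\mathcal N'=(K^{\otimes t})^{-1}\mathcal NK^{\otimes t}.$$

Like $\mathcal N$, the operator $\mathcal N'$ is a sum of $t$ operators that each act on one position. It therefore raises the greatest weight in a support by at most one. Hence $Rp=\sum_w\lambda_w(\mathcal N')p_w$ is supported on weights at most $0.0998t$. Horner's rule computes it in $O(t^3)$ steps per such word, and (H1) gives the bound on the size. □

The second splitting, which we call *short*, finishes the reduction once the inner dimension is very small.

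**Lemma 4.7.** *Let $t$ be a perfect square. For every $D'$ there is a splitting from $4D'$ to $D'$ with $D''=D'$, $b^2=t\,9^{t-1}$, and $\rho=9/t$. Its two linear maps have circuits of size $O(D't\,10^t)$.*

*Moreover, $L=L^{(1)}+\dots+L^{(9)}$, where each $L^{(j)}$ has a single one per row and zeros elsewhere. For each $j$, one can identify $[b]^2$ with $[t]\times[9^{t-1}]$ so that $L^{(j)}p$ does not depend on the first index.*

**Proof.** The words of weight one form $t$ squares of side $3^{t-1}$. Arrange them in a $\sqrt t\times\sqrt t$ grid. Divide the columns of $X$ and $Y$ into $D'$ groups of four, apply (6) with $w=1$ to each group as in the preceding proof, and add. The terms with $\pi=\omega$ give $X_\omega\cdot Y_\omega$. The others have $\pi$ in the set $\Pi$ of the $9^t$ words without zeros.

Identify the nonzero letters with the residues modulo 9. Let $\pi_j(\omega)$ be the word obtained by filling the zero of $\omega$ so that the letters sum to $j$. Put $(L^{(j)}p)(\omega)=p(\pi_j(\omega))$. The position of the zero and the word $\pi_j(\omega)$ give the required identification. □

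### 4.4. Fast products

The following theorem supplies both kinds of product used by the algorithm.

**Theorem 4.8.** *Let $m\ge n$, with $n$ sufficiently large, and let $k\le n^{1/12}$. There is a randomized setup, which costs $O(n^2)$ and fails with probability at most $1/n$, after which the following hold for all complex $m\times k$ matrices $X$ and $n\times k$ matrices $Y$.*

*(a) The matrix $XY^T$ can be computed in $O(mn)$ operations.*

*(b) Let $Z$ be an $m\times n$ integer matrix with $\sum|Z_{ij}|\le\mu mn$, where $\mu\le n$. After $O(mn\log(2+\mu))$ operations that depend only on $Z$ and the setup, each of $ZY$ and $Z^TX$ can be computed in*

$$O\big(mn\log(2+\mu)/\log n\big)$$

*operations.*

**Proof.** *Choice of splittings.* Put $T_1=\lceil\log n\rceil$ and $T_2=\lceil2\chi(T_1)\rceil$. Define

$$t_1=\lceil0.42\log n\rceil,\qquad t_{\ell+1}=\lceil t_\ell/20\rceil.$$

Then $D(t_1)\ge n^{0.0839}\ge k$. Use the long splitting with parameter $t_\ell$ for as long as $t_\ell\ge\chi(T_2)$. For large $n$, these parameters satisfy

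$$\sum_\ell t_\ell\le0.443\log n.\tag{10}$$

The splittings with $t_\ell\ge\chi(T_1)$ form the *first run*, and the other long splittings form the *second run*. The parameters at least halve at each step. Hence the two runs satisfy the hypotheses of Lemma 4.5, with $T_0=T_1$ and $T_0=T_2$ respectively.

The remaining inner dimension is at most $4^g$, where $g=\lceil\chi(T_2)\rceil$. The *third run* consists of $g$ short splittings, which reduce it to 1. We pad inner dimensions with zeros where necessary. Take $\mathcal E$ from Lemma 4.2 for this $g$, and give every short splitting the parameter

$$t=s^{|\mathcal E|+1},\qquad s=g^2(|\mathcal E|+1)^2.$$

To bound $t$, write $\nu=\log\log T_1$. Then $\log g=O(\log^3\nu)$ and $\log|\mathcal E|=O(\log^6\nu)=o(\nu)$. Thus $g$, $|\mathcal E|$, and $\log t$ are all $(\log T_1)^{o(1)}$. It follows that

$$16^g\le t,\qquad10^{gt}=n^{o(1)}.\tag{11}$$

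Number all the splittings $\ell=1,\dots,G$, and index their data by $\ell$. By (10) and (11), $b=\prod_\ell b_\ell\le n^{0.74}$. Pad the dimensions $m,n$ to multiples of $b$, which at most doubles them.

Let $w_\ell$ be the greatest row sum of $L_\ell$. A long splitting has $w_\ell/\rho_\ell\le b_\ell^2\le10^{t_\ell}$, and a short one has $w_\ell/\rho_\ell=t$. Therefore

$$\sum_{\ell=1}^GD''_\ell\rho_\ell\log\Big(2+\frac{w_\ell}{\rho_\ell}\Big)=O\Big(\sum_{\ell\text{ long}}t_\ell e^{-ct_\ell}+\frac{4^g\log t}{t}\Big)=O(1).\tag{12}$$

*Composition.* Index the rows of $X$ by $(a_1,\dots,a_G,I)$, with $a_\ell\in[b_\ell]$ and $I\in[m/b]$. Index the rows of $Y$ similarly by $(a_1',\dots,a_G',J)$, and put $\omega_\ell=(a_\ell,a_\ell')$.

Starting from $X$, suppose that we have a matrix $X^{\omega_1\cdots\omega_{\ell-1}}$ with rows $(a_\ell,\dots,a_G,I)$. Apply the first map of splitting $\ell$ to each group of $b_\ell$ rows that differ only in $a_\ell$. This gives matrices $X^{\omega_1\cdots\omega_\ell}$ and $X^{\omega_1\cdots\omega_{\ell-1}\pi}$, for $\pi\in\Pi_\ell$, with rows $(a_{\ell+1},\dots,a_G,I)$. Treat $Y$ in the same way with the second maps.

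Collect the entries of all the products

$$X^{\omega_1\cdots\omega_{\ell-1}\pi}\big(Y^{\omega_1\cdots\omega_{\ell-1}\pi}\big)^T\tag{13}$$

in an array $p_\ell$. Its indices are $(\omega_1,\dots,\omega_G,I,J)$ with $\omega_\ell$ replaced by $\pi$, and it has $\rho_\ell mn$ entries. Write $\omega=(\omega_1,\dots,\omega_G)$. Repeated use of (9) gives

$$(XY^T)(\omega,I,J)=X^\omega(I)\,Y^\omega(J)+\sum_{\ell=1}^G(L_\ell p_\ell)(\omega,I,J),\tag{14}$$

where $L_\ell$ acts along axis $\ell$.

Let $\Phi$ map $X$ to the list of all the $X^\omega$ and $X^{\omega_1\cdots\omega_{\ell-1}\pi}$, and let $\Psi$ do the same for $Y$. Splitting $\ell$ is applied at most $mb/b_\ell^2$ times on each side. Each application costs $O(b_\ell^2n^{0.01})$, since $D(t_2)=O(n^{0.005})$ and (11) holds. Hence $\Phi$, $\Psi$, and their transposes have circuits of size $O(mn^{0.8})$.

*The sum in (14).* We claim that the linear map

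$$\mathcal M:(p_1,\dots,p_G)\mapsto\sum_\ell L_\ell p_\ell,$$

on arbitrary inputs, has a circuit of size $O(mn)$. It suffices to treat each run separately.

For a run of long splittings, apply $R_\ell$ to $p_\ell$ along axis $\ell$. By Lemma 4.6 this costs $\sum_\ell e^{-ct_\ell}mn=O(mn)$. Extend the other axes of the run from $[b_i]^2$ to $\Gamma^{t_i}$ by zeros. The number of output entries grows by at most $\prod_i(1-e^{-ct_i})^{-1}=O(1)$.

Each choice of the indices outside the run is now an instance of Lemma 4.5, and the restriction of its value is the required sum. Process the instances in batches, padding the last. By (10), one batch has a circuit of size $O(T_1\,20^{0.443\log n})=O(n^{1.92})$. The total size is therefore $O(mn)$.

For the third run, fix $j\in[9]$ and consider $\sum_\ell L^{(j)}_\ell p_\ell$. Use the $j$th identification of Lemma 4.7 on every axis of the run, and write $[t]=[s]^{\mathcal E\cup\{*\}}$. The $\ell$th summand is constant along each of its own $|\mathcal E|+1$ axes of length $s$. Its compressed forms, for $W$ a single column of ones, are obtained by copying entries of $p_\ell$. Lemma 4.4 applies to batches of $|\mathcal E|$ choices of the other indices. A batch has size $n^{o(1)}$, and the total size is $O(mn)$. Adding the nine results proves the claim.

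*Setup.* We have used only repeated copies of $n^{o(1)}$ circuits of size $O(n^{1.92})$. Given the graphs, the proofs list the steps of these circuits at a cost of $n^{o(1)}$ per step. We list each circuit and its transpose once. The copies are then run with stored address offsets, at a constant cost per step.

The only random objects are the $O(\log T_1)$ graphs taken from Lemma 4.1. By (10), one attempt at such a graph, including the deletions, costs $4^{0.443\log n}\,T_1^{O(1)}=O(n^{0.9})$. It succeeds with probability at least $1/2$. Allowing $\lceil\sqrt n\rceil$ attempts per graph gives the stated cost and failure probability.

*Proof of (a).* Compute $\Phi X$ and $\Psi Y$. Form the products (13) by the ordinary method, at a cost of $O(\sum_\ell D_\ell''\rho_\ell mn)=O(mn)$ by (12). Apply $\mathcal M$ and use (14).

*Proof of (b).* Regard $Z$ as an array with indices $(\omega,I,J)$. The transposed circuit for $\mathcal M$ computes all the arrays $Z_\ell=L_\ell^TZ$ in $O(mn)$ operations. Since $L_\ell$ is a zero-one matrix, $Z_\ell$ has integer entries. They have $O(\log(mn))$ bits, and their moduli sum to at most $w_\ell\mu mn$. By concavity,

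$$\Lambda(Z)\le mn\log(2+\mu),\qquad\Lambda(Z_\ell)\le\rho_\ell mn\log(2+\mu w_\ell/\rho_\ell).\tag{15}$$

Multiply (14) by $Z(\omega,I,J)$ and sum over all indices. This gives

$$\operatorname{tr}(X^TZY)=(\Phi X)\cdot(\mathcal Z\,\Psi Y),$$

where $\mathcal Z$ is block diagonal. Its blocks are of two kinds:

- the slices of $Z$ with $\omega$ fixed;
- the slices of $Z_\ell$ with $(\omega_1,\dots,\omega_{\ell-1},\pi)$ fixed, each repeated $D''_\ell$ times.

Since $X$ and $Y$ are arbitrary,

$$ZY=\Phi^T\mathcal Z\Psi Y,\qquad Z^TX=\Psi^T\mathcal Z^T\Phi X.\tag{16}$$

By (12) and (15), the sum of $\Lambda$ over the blocks is $O(mn\log(2+\mu))$. Their row and column counts sum to $O(mn^{0.8})$, since these are the numbers of outputs of $\Phi$ and $\Psi$. Preprocess each block and its transpose by Lemma 3.5 with $\tau=\lfloor0.1\log n\rfloor$. Each product in (16) then costs

$$O\big(mn\log(2+\mu)/\log n+mn^{0.9}\big),$$

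and the first term dominates. □

## 5. Description of the algorithm

We now assemble the algorithm and prove the main result.

**Theorem 5.1.** *Let $A$ be a complex $m\times n$ matrix with $m\ge n\ge2$. Let $1\le k\le n^{1/12}$ and $n^{-1/2}\le\varepsilon\le1$. In the model of Section 2, a randomized algorithm takes $O(mn\,\varepsilon^{-1/2}\log(2/\varepsilon))$ operations and, with probability at least $1-n^{-1/10}$, returns an approximate SVD and an interpolative decomposition such that*

$$\|A-U\Sigma V^*\|\le(1+\varepsilon)\sigma_{k+1},\tag{17}$$

$$\|A-BP\|\le(1+\varepsilon)\sqrt{4k(n-k)+1}\;\sigma_{k+1}.\tag{18}$$

The proof occupies Sections 5.1–5.3. If $n$ is below an absolute constant, a full SVD costs $O(mn^2)=O(mn)$ and replaces Section 5.1. We therefore assume that $n$ is large, and put $\beta=n^{1/9}$.

### 5.1. Singular value decomposition

Perform the setup of Theorem 4.8, stopping if it fails. Then take the following five steps.

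1. Compute $X$ and $Y$ by Lemma 3.2.
2. Form $R=A-XY^T$ by Theorem 4.8(a). If $R=0$, return an SVD of $XY^T$.
3. Put $h=\varepsilon\|R\|_F/(160\sqrt{mn})$. Round the real and imaginary parts of $R/h$ randomly and independently to integer matrices $Z'$ and $Z''$.
4. Preprocess $Z'$ and $Z''$ by Theorem 4.8(b).
5. Apply Lemma 3.4 with $\eta=\varepsilon/4$ to
$$M=XY^T+h(Z'+iZ''),$$
and return its output $U,\Sigma,V$. In each product, apply $XY^T$ in factored form and use Theorem 4.8(b) for $Z'$ and $Z''$.

Each step uses fresh randomness. The setup and Lemmas 3.2–3.4 all succeed except with probability at most

$$1/n+3/\beta+2e^{-3m}\le n^{-1/10}.$$

When they succeed,

$$\|A-M\|\le8h\sqrt m=\frac{\varepsilon\|R\|_F}{20\sqrt n}\le\frac\vareps4\,\sigma_{k+1}.$$

Consequently $\sigma_{k+1}(M)\le(1+\varepsilon/4)\sigma_{k+1}$, and

$$\|A-U\Sigma V^*\|\le\Big(\frac{\varepsilon}{4}+\Big(1+\frac{\varepsilon}{4}\Big)^2\Big)\sigma_{k+1}\le(1+\varepsilon)\sigma_{k+1}.$$

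This proves (17).

### 5.2. Interpolative decomposition

Apply Lemma 3.1 to $V$, and put $B=AE$. Since $V^*(I-EP)=0$,

$$A-BP=(A-U\Sigma V^*)(I-EP).$$

The matrix $EP$ is a projection other than $0$ and $I$. Such a projection has the same norm as its complement, so $\|I-EP\|=\|EP\|=\|P\|$. Lemma 3.1 and (17) now give (18).

### 5.3. Costs

The setup costs $O(n^2)$. The costs of the five steps are as follows.

1. Step 1 costs $O(mn)$, since $\beta^4k^6\le n^{17/18}$.
2. Step 2 costs $O(mn)$.
3. By the Cauchy–Schwarz inequality, the mean modulus of the entries of $Z'$, and of $Z''$, is at most
$$\mu=\frac{\|R\|_F}{h\sqrt{mn}}+1=\frac{160}{\varepsilon}+1\le n.$$
This holds for every outcome of the rounding. The integers neighboring a real number $x$ are found by doubling and bisection in $O(\log(2+|x|))$ operations. By concavity, Step 3 costs $O(mn\log(2/\varepsilon))$.
4. Step 4 costs $O(mn\log(2/\varepsilon))$.
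5. In Step 5, $q=O(\varepsilon^{-1/2}\log n)$. The products with $Z'$ and $Z''$ cost
$$O\Big(q\,\frac{mn\log(2/\varepsilon)}{\log n}\Big)=O\big(mn\,\varepsilon^{-1/2}\log(2/\varepsilon)\big).$$
The remaining work is $O(mq^2k^2)=O(mn^{2/3}\log^2n)=O(mn)$.

Section 5.2 adds $O(k^2n\log n+mk)=O(mn)$ operations. This completes the proof of Theorem 5.1. □

**Remark 5.2.** Fix $\varepsilon\in(0,1]$. If $k>n^{1/12}$, apply Lemma 3.4 directly to $A$ with ordinary products. Since $n<k^{12}$, this costs $O(mk^{13}\log k)$. If $n<\varepsilon^{-2}$, a full SVD costs $O(mn)$. Thus (17) and (18) are attainable for every $k<n$, with the same probability, in $O(mn+mk^{14})$ operations, where the constant depends on $\varepsilon$.

**Remark 5.3.** The order $mn$ cannot be improved. If $A$ has just one nonzero entry, then $\sigma_{k+1}=0$, so an algorithm satisfying (17) must locate that entry. When its position is uniformly random and $k\le n^{1/12}$, doing so with probability at least $2/3$ requires inspecting a constant fraction of $A$.

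## 6. Conclusions and generalizations

For fixed $\varepsilon$ and ranks up to $n^{1/12}$, a dense matrix can be approximated to within a factor $1+\varepsilon$ of the optimal spectral-norm error at a constant cost per entry, in the model of Section 2. The Krylov iteration still takes about $\log n$ steps. Theorem 4.8 makes each step cheaper than a pass over the matrix by that same factor, however many vectors up to $n^{1/12}$ it carries.

Several matters are not addressed here.

1. The exponent $1/12$ has not been optimized. The methods of [6, 8, 21] cover larger ranks, at a greater cost or with a greater error.
2. The algorithm does not exploit sparsity. Woodruff's question for sparse matrices lies outside our result.
3. The circuits rely on cancellation, and their behavior in finite precision would need a separate analysis.
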